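# A Short Convergence Proof for the Scaled Conjugate Gradient Algorithm SCALCG on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

Andrei's convergence theorem for SCALCG states that, with the Wolfe line search and spectral or anticipative scaling, the gradients tend to zero whenever the objective is strongly convex and has a Lipschitz gradient on the initial level set. The original proof contains a faulty inequality, later repaired by Babaie-Kafaki. We give a short, self-contained proof under the original hypotheses. The search direction is a descent direction, and its angle with the gradient is a continuous function of data which, after normalization, lie in a fixed compact set. Hence this angle stays away from a right angle. No matrix, no bound on the length of the direction and no sufficient descent estimate is used. Under the same hypotheses the argument extends to the complete algorithm with restarts and gives linear convergence, with a constant that is not explicit.

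Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization - *Unconstrained optimization, gradient methods*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Scaled conjugate gradient method, memoryless BFGS, Wolfe conditions, angle condition, compactness

## 1. INTRODUCTION

In [1,2] Andrei proposed the algorithm SCALCG for the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f:R^n\to R$ is continuously differentiable. Its search direction is a scaled memoryless BFGS direction of the kind studied by Shanno [11]. The main theorem [1, Theorem 2] asserts global convergence under the Wolfe conditions when $f$ is strongly convex and $\nabla f$ is Lipschitz continuous on the initial level set.

The proof in [1] combines an upper bound on the length of the direction with a sufficient descent inequality, but the latter is derived by applying the Cauchy-Schwarz inequality in the wrong sense. Babaie-Kafaki [3] pointed out the error in the journal version [2] and completed the proof by establishing sufficient descent; see also [4,5]. The theorem can also be reached through the theory of limited memory BFGS, where the quasi-Newton matrices are estimated by traces and determinants [7], or by norm bounds for the matrices and their inverses [8].

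We show that these estimates can be omitted. The line search argument needs only a positive lower bound for the cosine of the angle between the direction and the negative gradient. This cosine is positive, continuous and invariant under rescaling, so compactness supplies the bound.

Two ingredients are classical. The sum of squares in Theorem 1 is the usual reason why the BFGS update preserves positive definiteness [9, Chapter 6]. The passage from an angle condition to convergence is the argument of Wolfe [12] and Zoutendijk [13], and an angle condition was already used for conjugate gradients by Polak and Ribière [10]. Both ingredients are proved below. Our contribution is to connect them by Lemma 1. Compactness is of course a standard device, but we have not seen it used for this theorem.

Section 2 recalls the method and proves descent. Section 3 proves the convergence theorem. Section 4, which is not needed for that theorem, treats the complete algorithm. Section 5 compares the proof with earlier ones.

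## 2. THE METHOD

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=D(g_{k+1},s_k,y_k,\theta_{k+1}), \tag{2}$$

where, as in formula (15) of [1],

$$D(g,s,y,\theta)=-\theta g+\theta a y-\left[\left(1+\theta\frac{y^Ty}{y^Ts}\right)a-\theta\frac{g^Ty}{y^Ts}\right]s,\qquad a=\frac{g^Ts}{y^Ts}. \tag{3}$$

The step length $\alpha_k>0$ satisfies the Wolfe conditions with $0<\sigma_1\le\sigma_2<1$. In terms of $s_k=\alpha_kd_k$ they read

$$f(x_k)-f(x_{k+1})\ge-\sigma_1\,g_k^Ts_k, \tag{4}$$

$$y_k^Ts_k\ge-(1-\sigma_2)\,g_k^Ts_k. \tag{5}$$

The scaling parameter is either *spectral* or *anticipative*, that is, respectively,

$$\frac1{\theta_{k+1}}=\frac{y_k^Ts_k}{\|s_k\|^2}\qquad\text{or}\qquad\frac1{\theta_{k+1}}=\frac{2\,[f(x_{k+1})-f(x_k)-g_k^Ts_k]}{\|s_k\|^2}. \tag{6}$$

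In [1] the second formula is modified when its value is negative. By Proposition 1 below, this never happens under the hypotheses of the convergence theorem.

**Theorem 1.** *If $\theta>0$, $y^Ts>0$ and $g\ne0$, then $g^TD(g,s,y,\theta)<0$.*

**Proof:** Since $g^Ts=a\,y^Ts$, formula (3) gives

$$-g^TD=\theta\|g\|^2-2\theta a\,g^Ty+\theta a^2\|y\|^2+a^2y^Ts=\theta\|g-ay\|^2+a^2\,y^Ts. \tag{7}$$

The last term is positive if $a\neq0$. If $a=0$, the sum equals $\theta\|g\|^2>0$. ■

## 3. CONVERGENCE ANALYSIS FOR STRONGLY CONVEX FUNCTIONS

The hypotheses are those of [1]. There are constants $0<\mu\le L$ such that, for all $x,z$ in the level set $L_0=\{x: f(x)\le f(x_0)\}$,

$$(\nabla f(z)-\nabla f(x))^T(z-x)\ge\mu\|z-x\|^2,\qquad\|\nabla f(z)-\nabla f(x)\|\le L\|z-x\|. \tag{8}$$

Call a triple $(s,y,\theta)$ *admissible* if

$$s\ne0,\qquad y^Ts\ge\mu\|s\|^2,\qquad\|y\|\le L\|s\|,\qquad 1/L\le\theta\le1/\mu.$$

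We first record the standard consequences of (8).

**Proposition 1.** *Under (8), $f$ is bounded below. If $x_k$ and $x_{k+1}$ are distinct points of $L_0$, then $(s_k,y_k,\theta_{k+1})$ is admissible for both choices in (6).*

**Proof:** The set $L_0$ is convex. Otherwise there would be points $u\ne v$ with $f(u)=f(v)=f(x_0)$ and $f>f(x_0)$ on the open segment between them. Then $\nabla f(u)^T(v-u)\ge0\ge\nabla f(v)^T(v-u)$, contrary to (8).

We may therefore integrate (8) along the segment between any $x,z\in L_0$, obtaining

$$\frac\mu2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)^T(z-x)\le\frac L2\|z-x\|^2. \tag{9}$$

With $x=x_0$ this gives $f\ge f(x_0)-\|g_0\|^2/(2\mu)$. With $x=x_k$ and $z=x_{k+1}$, (8) gives the conditions on $s_k$ and $y_k$, and (8) and (9) place the two quotients in (6) in $[\mu,L]$. ■

The next lemma is the main step.

**Lemma 1.** *There is a constant $c\in(0,1]$ such that, for every $g\ne0$ and every admissible $(s,y,\theta)$, the vector $d=D(g,s,y,\theta)$ satisfies*

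$$-g^Td\ge c\,\|g\|\,\|d\|>0. \tag{10}$$

**Proof:** By Theorem 1, $d\ne0$ and the cosine $-g^Td/(\|g\|\|d\|)$ is positive. By (3), it is a continuous function of $(g,s,y,\theta)$, and

$$D(\lambda g,ts,ty,\theta)=\lambda D(g,s,y,\theta)\qquad(\lambda,t>0).$$

This rescaling preserves both the cosine and admissibility, so we may assume $\|g\|=\|s\|=1$. The data then lie in the compact set

$$\{(g,s,y,\theta):\ \|g\|=\|s\|=1,\ \ y^Ts\ge\mu,\ \ \|y\|\le L,\ \ 1/L\le\theta\le1/\mu\}.$$

Take for $c$ the minimum of the cosine on this set. ■

**Theorem 2.** *Let $f$ be continuously differentiable and satisfy (8) on $L_0$. Let the iterates be generated by (2) and (3), with step lengths satisfying (4) and (5), and with $\theta_{k+1}$ given at each step by either formula in (6). Then $g_k=0$ for some $k$, or $\lim_{k\to\infty}g_k=0$.*

**Proof:** Assume that no $g_k$ vanishes. We claim that, for all $k$, $x_k\in L_0$ and the pair $g_k,d_k$ satisfies (10). This is clear for $k=0$. If it holds for $k$, then (4) gives $f(x_{k+1})<f(x_k)$. Thus $x_{k+1}\in L_0$ and $x_{k+1}\neq x_k$, and Proposition 1 and Lemma 1 give the claim for $k+1$.

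Consequently $-g_k^Ts_k\ge c\|g_k\|\|s_k\|$ for all $k$. By (5) and (8),

$$(1-\sigma_2)\,c\,\|g_k\|\|s_k\|\le y_k^Ts_k\le L\|s_k\|^2,$$

so $\|s_k\|\ge(1-\sigma_2)c\|g_k\|/L$. Now (4) yields

$$f(x_k)-f(x_{k+1})\ge\sigma_1c\,\|g_k\|\|s_k\|\ge\omega\|g_k\|^2,\qquad\omega=\frac{\sigma_1(1-\sigma_2)c^2}{L}>0. \tag{11}$$

The sequence $f(x_k)$ is decreasing and bounded below. Hence the left side of (11) tends to zero, and so does $g_k$. ■

## 4. THE COMPLETE SCALCG ALGORITHM

Theorem 2, like its source, concerns the iteration that uses (3) at every step. The complete algorithm uses (3) at restarts and a double update between them. For symmetric $H$ and $y^Ts>0$, put

$$U(H;s,y)=H-\frac{Hys^T+sy^TH}{y^Ts}+\left(1+\frac{y^THy}{y^Ts}\right)\frac{ss^T}{y^Ts}.$$

The normal (nonrestart) direction, given by formulas (22)-(24) of [1], is

$$d_{k+1}=-U\big(U(\bar\theta I;\bar s,\bar y);s_k,y_k\big)\,g_{k+1}. \tag{12}$$

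Here $(\bar s,\bar y)$ is a stored pair $(s_r,y_r)$ with $r\le k$, and $\bar\theta$ is a stored value of (6).

**Theorem 3.** *Keep the hypotheses of Theorem 2, but allow each $d_{k+1}$ to be given either by (3) or by (12), according to any restart rule. Then $g_k=0$ for some $k$, or $x_k$ converges R-linearly to the minimizer of $f$.*

**Proof:** The expansion used in (7) gives

$$g^TU(H;s,y)g=(g-ay)^TH(g-ay)+a^2y^Ts,$$

so $U(H;s,y)$ is positive definite whenever $H$ is. Applying this twice shows that (12) is a descent direction for all admissible data and all nonzero gradients.

The direction (12) is continuous in its data, linear in the gradient, and unchanged when either pair is multiplied by a positive number. Normalize $\|g_{k+1}\|=\|s_k\|=\|\bar s\|=1$. As in Lemma 1, the admissible data then form a compact set, on which the cosine has a positive minimum. Replace $c$ by the smaller of the two minima. The proof of Theorem 2 now applies, since its induction shows that all stored data are admissible. Thus (11) holds as long as no gradient vanishes.

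By (9), the closed set $L_0$ is bounded, so $f$ has a minimizer $x^*$, and

$$\frac\mu2\|x_k-x^*\|^2\le f(x_k)-f(x^*)\le\frac{\|g_k\|^2}{2\mu}.$$

The right inequality and (11) give

$$f(x_{k+1})-f(x^*)\le(1-2\mu\omega)\,[f(x_k)-f(x^*)].$$

The left inequality then gives R-linear convergence of $x_k$. ■

The conclusion is of the same kind as that of Liu and Nocedal [7, Theorem 7.1] for limited memory BFGS.

## 5. COMPARISONS

**The original proof.** The argument in [1] relies on the inequality $-g_{k+1}^Td_{k+1}\ge\|g_{k+1}\|^2/\mu$, which can fail. Take $f(u,v)=\frac12(u^2+2v^2)$, with $\mu=1$ and $x_0=(1,\frac12)$. The step $\alpha_0=\frac23$ satisfies (4) and (5) if $\sigma_1\le\frac12$. It gives $g_1=(\frac13,-\frac13)$ and $g_1^Ts_0=0$, and both formulas in (6) give $\theta_1=\frac23$. By (7), $-g_1^Td_1=\frac23\|g_1\|^2<\|g_1\|^2/\mu$.

**The repaired proof.** The repair in [3] supplies a valid estimate $-g_k^Td_k\ge c_1\|g_k\|^2$. Another proof of sufficient descent is given in [4], and an eigenvalue analysis for a modified method is given in [5]. To reach convergence, sufficient descent is combined with a second estimate, $\|d_k\|\le c_2\|g_k\|$, from Lemmas 2 and 3 of [1]. Our proof uses neither estimate.

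**Quasi-Newton proofs.** Liu and Nocedal [7] bound the angle through the trace and determinant of the Hessian approximation, and this technique remains in use [6]. The shortest earlier route known to us is to combine the Wolfe-Zoutendijk argument with the bounds on $\|H\|$ and $\|H^{-1}\|$ recorded by Mannel [8, Lemma 4.1]. A self-contained version of that route requires the BFGS matrix, the update formula for its inverse, and a norm estimate for each. Our proof of Theorem 2 replaces these by the scalar identity (7), which is the check that the method descends at all, and by the existence of a minimum on a compact set.

**What is given up.** The earlier estimates provide explicit constants, while Lemma 1 does not. Theorem 2 asks for none. The constant can nevertheless be chosen to depend only on $\mu$ and $L$. Indeed, the cosine in Lemma 1 is determined by $\theta$ and the inner products of $g,s,y$, so the minimum for $n=3$ serves in every dimension.

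## 6. CONCLUSION

For functions that are strongly convex with a Lipschitz gradient on the initial level set, the convergence of SCALCG under the Wolfe conditions follows from three properties of its direction: strict descent, continuity and invariance under rescaling. The same properties cover both scaling rules and the double update used between restarts. Strong convexity keeps the normalized data away from the singular set $y^Ts=0$, and we make no claim for functions without this property.
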